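# Writing Imperfectly Compressed Text on a Facade: The Price of Bias in Cost Constrained Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost constrained geometric Huffman coding (ccGhc) maps fair bits to blocks of $k$ symbols under an average cost constraint. Compressed text is not fair, and in the original application the constraint was violated. This work determines the price of guaranteeing the constraint for all inputs whose bits have conditional bias at most $\varepsilon$. We consider a fixed alphabet, an active constraint, and prefix-free matchers that keep no state between blocks. The price is the Kullback–Leibler distance per block, evaluated for fair bits, in excess of the optimum over all distributions that meet the constraint.

The least price is $\ln(1+\varepsilon\sqrt k)+O(1)$, uniformly in $\varepsilon$. If $\varepsilon\to0$ and the optimal distribution has an irrational binary log-ratio, we obtain it in closed form up to $o(1)$. Tightening the constraint given to ccGhc costs $\Omega(\varepsilon\sqrt k)$, however the codewords are assigned. For a uniform target and fixed $0<\varepsilon<1$, we also find the number of source states at which the price rises from $O(1)$ to $\frac12\ln k$, and the leading-order shape of this transition.

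## I. Introduction

Böcherer, Altenbach, Malsbender, and Mathar [1] encoded a text in the 4264 slats that shade the ICT cubes of RWTH Aachen University. The sequence of slats should look random and cover at most 33% of the facade. A Huffman code compresses the text, and a matcher parses the bits into blocks of $k$ slats. Their algorithm ccGhc finds matchers that are asymptotically optimal for fair bits. On the actual text, the first design covered 33.4%, so they reran ccGhc with a stricter constraint.

A designer who does not know the text in advance has two requirements.

- R1. The cost constraint holds for every input in a given class of imperfect bit streams.
- R2. Subject to R1, the output for fair bits is as close as possible to the target.

Earlier remedies for imperfect inputs balance the frequency of ones [3], add a scrambler [4], or fit the code to a known source [5]. Fixed-length matchers can give up the variable input length altogether, but their divergence grows as $\frac12\ln k$ [6], [7]. To our knowledge, no lower bound under R1 was known for the matchers of [1].

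We give matching lower and upper bounds. A bias of order $k^{-1/2}$ can be tolerated at bounded loss. A constant bias forces the same $\frac12\ln k$ as fixed-length matching. For a uniform target, only sources with exponentially many states can force this loss.

Our input model is that of Santha and Vazirani [8]. The source in Lemma 1 is the one that Reingold, Vadhan, and Wigderson [9] used against randomness extractors; see also [10] for martingales and lexicographic orderings in that setting. The union bound over small sources follows the approach of [11], [12]. The use of equidistribution for irrational log-ratios goes back to the analysis of Huffman block codes in [13].

## II. Approach

### A. Problem Modelling

Fix a probability mass function (pmf) $t$ on $\{1,\dots,m\}$ with positive entries, costs $w_i$, and a budget $S$ with $\min_i w_i<S<w^Tt$. By [1, Sec. IV], the pmf of average cost at most $S$ that is closest to $t$ is
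$$p_i\propto t_ie^{-\lambda w_i},\qquad \lambda>0,\qquad w^Tp=S.$$
Let $H$ be its entropy in nats and $V>0$ the variance of the cost under $p$. The instance is *incommensurable* if some $\log_2(p_i/p_j)$ is irrational. Implied constants may depend on $(t,w,S)$.

Write $P=p^k$, and for a word $x\in\{1,\dots,m\}^k$ put
$$z(x)=w_{x_1}+\dots+w_{x_k}-kS.$$
A *matcher* is a full binary prefix-free code whose codewords are assigned to distinct words. Fair bits produce the dyadic pmf $d(x)=2^{-\ell(x)}$, where $\ell(x)$ is the codeword length and unused words have $d(x)=0$. Since $\ln(P/t^k)=kD(p\|t)-\lambda z$, the *excess* of the matcher is
$$\Delta(d):=D(d\|t^k)-kD(p\|t)=D(d\|P)-\lambda E_dz.\tag1$$
For uniform $t$, the quantity $\Delta/\ln2$ is the number of payload bits lost per block.

An *$\varepsilon$-source* is a bit stream in which each bit, given the past, equals one with probability in $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$. An *$N$-state $\varepsilon$-source* has a hidden state with $N$ values and an arbitrary initial distribution. The state determines a probability in this interval, and the next state is drawn depending on the state and the emitted bit.

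A matcher is *robust* for a class of sources if its first word satisfies $Ez\le0$ for every source in the class. Both classes are closed under conditioning on the past, so every later block then meets the constraint too. Let $\Delta_k(\varepsilon)$ and $\Delta_k(\varepsilon,N)$ be the least excess of a robust matcher for the two classes.

As in [1], the output length is fixed and the matcher is deterministic and keeps no state. Our lower bounds do not cover secret random scramblers or feedback between blocks.

### B. Paired Matching

The excess depends only on $d$, but robustness also depends on the arrangement of the code tree. For small bias we let a single bit decide the sign of $z$, so that earlier bits hardly move the expected cost. Section IV specifies the parameters.

**Algorithm 1 (paired matcher).**

1. Tilt $P$ by $e^{-\lambda\varepsilon|z|}$ and cut off the tails of $z$.
2. Round to powers of two and discard words, obtaining a dyadic pmf with $E_dz$ slightly below $-\varepsilon E_d|z|$.
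3. Group the words into $2^r$ bundles of probability $2^{-r}$, nearly all of constant cost.
4. Make the $i$-th cheapest and the $i$-th most expensive bundle siblings.
5. Attach the pairs at depth $r-1$, sorted by worst-case cost.

### C. Asymptotic Optimality

Let $G$ be a standard normal variable, and define
$$s=\lambda\varepsilon\sqrt{kV},\qquad \gamma=\ln\frac{4\ln2}{e}\approx0.0198,$$
$$\Psi(s)=-\ln Ee^{-s|G|}=-\frac{s^2}2-\ln\Pr(|G|>s).$$

**Proposition 1.**

*(a) As $k\to\infty$, uniformly in $\varepsilon\in[0,1]$,*
$$\Delta_k(\varepsilon)=\ln(1+\varepsilon\sqrt k)+O(1).$$

*(b) If the instance is incommensurable and $\varepsilon=\varepsilon_k\to0$, then*
$$\Delta_k(\varepsilon)=\gamma+\Psi(s)+o(1).$$

The function $\Psi$ starts as $s\sqrt{2/\pi}$ and equals $\ln(s\sqrt{\pi/2})+o(1)$ for large $s$. We do not determine the $O(1)$ term at fixed positive $\varepsilon$.

Tightening the constraint given to ccGhc incurs a loss at least linear in $s$. Whatever budget it is given, ccGhc returns the geometric Huffman code $\mathrm{Ghc}(p_{\lambda'}^k)$ for some $\lambda'\ge0$, where $p_{\lambda',i}\propto t_ie^{-\lambda'w_i}$.

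**Proposition 2.** *There is $k_0$ such that for all $k\ge k_0$, $\varepsilon\in[0,1]$, and $\lambda'\ge0$, every matcher that has pmf $\mathrm{Ghc}(p_{\lambda'}^k)$ and is robust for $\varepsilon$-sources has excess at least $s/28$.*

The last result shows how much memory a source needs to do harm. Put $a=(1+\varepsilon)/2$ and $n=kH/\ln2$. Let $h$ and $\tau^2$ be the mean and variance of the self-information, in nats, of a bit with pmf $(a,1-a)$.

**Proposition 3.** *Let $t$ be uniform, fix $0<\varepsilon<1$, and suppose*
$$\frac{nh-\ln N_k}{\tau\sqrt{n\ln k}}\to c\in[-\infty,\infty].$$
*Then*
$$\frac{\Delta_k(\varepsilon,N_k)}{\ln k}\to\begin{cases}1/2,&c\le0,\\(1-c^2)/2,&0\le c\le1,\\0,&c\ge1.\end{cases}$$
*If $c>1$, then $\Delta_k(\varepsilon,N_k)=O(1)$, and the limit is $\gamma$ for incommensurable instances.*

The proofs are in Section IV. The matchers for Proposition 3 come from a random choice, and we claim no efficient construction for them.

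## III. Writing to the ICT Cubes

### A. Unrestricted Sources

In [1], $t$ is uniform, $w=(0.18,0.18,0.31)^T$, and $S=0.2063$. Hence $p=(1037,1037,526)^T/2600$. This instance is incommensurable, and $s\approx0.273\,\varepsilon\sqrt k$.

The code for $k=3$ in [1, Table II] produces $0,1,2,3$ wide slats with probabilities $(64,52,11,1)/128$. This gives $E_dz\approx-0.000697$ and $E_d|z|\approx0.0782$. By Lemma 1 below, no assignment of codewords with these lengths is robust for $\varepsilon\ge0.009$.

The 50.6% of ones reported in [1] already corresponds to $\varepsilon=0.012$. Our bound concerns the worst source of that bias, so it does not by itself explain the observed 33.4%.

### B. Huffman-Coded Text

Huffman coding of a memoryless text with 27 letters gives a 26-state source of some bias $\varepsilon<1$. The states are the inner nodes of the Huffman tree. By Proposition 3, one matcher of excess $\gamma+o(1)$ serves all such texts with a given bias bound. Asymptotically, nothing is lost compared with fair bits. For $\varepsilon=0.2$, this remains true up to about $2^{1.48k}$ states.

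## IV. Analysis

Subsections A and B provide four lemmas, and Subsections C–E prove the propositions. We use the following known facts.

- **F1** [2, Prop. 1 and Lemma 1]. For every pmf $q$, $\mathrm{Ghc}(q)$ minimizes $D(d\|q)$ over dyadic $d$, and the minimum is at most $\ln2$.
- **F2** (Berry–Esseen) [14]. For a sum of $k$ bounded iid variables with variance bounded away from zero, the probability of any interval is within $O(k^{-1/2})$ of its Gaussian approximation.
- **F3** (Cramér) [14]. A standardized sum of $r$ bounded nonconstant iid variables is at most $-y$ with probability $(1+o(1))\Pr(G\le-y)$ when $0\le y=o(r^{1/6})$.
- **F4** [15], [16]. Let $(y_u)$ be a uniformly random permutation of numbers with mean $\bar y$ in an interval of length $R$. It is negatively associated, so Hoeffding's bound holds: for $Q_u\ge0$ and $x>0$,
$$\Pr\Big(\sum_uQ_u(y_u-\bar y)>x\Big)\le\exp\Big(-\frac{2x^2}{R^2\sum_uQ_u^2}\Big).$$

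### A. Operating Points under Bias

Define $Z=E_Pe^{-\lambda\varepsilon|z|}$ and $q=Pe^{-\lambda\varepsilon|z|}/Z$. For every pmf $d$,
$$D(d\|P)=D(d\|q)-\ln Z-\lambda\varepsilon E_d|z|.\tag2$$
The superlevel sets of $e^{-\lambda\varepsilon|z|}$ are intervals, so F2 gives
$$Z=e^{-\Psi(s)}+O(k^{-1/2})\tag3$$
uniformly in $\varepsilon$. Moreover, $e^{-\Psi(s)}$ is within constant factors of $1/(1+s)$. Thus $Z=O(1/(1+s))$ always, and $-\ln Z=\Psi(s)+o(1)$ if $\varepsilon\to0$.

**Lemma 1.** *A matcher that is robust for $\varepsilon$-sources satisfies $E_dz+\varepsilon E_d|z|\le0$. Consequently,*
$$\Delta(d)\ge D(d\|P)+\lambda\varepsilon E_d|z|=D(d\|q)-\ln Z.\tag4$$

*Proof.* If $z<0$ on all used words, the first claim is clear. Otherwise, put the pmf $Q\propto d\,(1+\varepsilon\operatorname{sgn}z)$ on the leaves. Up to a common factor, the probabilities of two sibling nodes are averages of numbers in $[1-\varepsilon,1+\varepsilon]$. Hence an $\varepsilon$-source generates $Q$. The condition $E_Qz\le0$ is the first claim, and (1) and (2) give (4). ∎

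For $\varepsilon\le1/3$, this source is an optimally compressed memoryless text. Indeed, all $Q(x)2^{\ell(x)}$ lie in some interval $[b/2,b]$, so $\ell(x)$ minimizes $Q(x)\ell+b2^{-\ell}$ over the integers. By Kraft's inequality, the matcher's own code is then a minimum-redundancy code for $Q$.

For the next two lemmas, let $\varepsilon=\varepsilon_k\to0$ and put
$$\sigma=\frac{\sqrt{kV}}{1+s},\qquad \theta_k=\lambda\varepsilon\sigma=\frac s{1+s}.$$
Then $\sigma\to\infty$ and $\varepsilon\sigma\le1/\lambda$. Every subsequence has a further subsequence on which $\theta_k$ converges, so we may assume $\theta_k\to\theta$. Let $\nu$ be the symmetric law with density proportional to $\exp(-(1-\theta)^2y^2/2-\theta|y|)$. Write $\lfloor x\rfloor_2$ for the largest integer power of two not exceeding $x$.

**Lemma 2.** *Under $q$, the law of $z/\sigma$ converges to $\nu$. If the instance is incommensurable, then for any constants $c_k>0$ the ratio*
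$$R=2\ln2\cdot\frac{\lfloor c_kq\rfloor_2}{c_kq}$$
*is asymptotically independent of $z/\sigma$, with limiting density $1/(y\ln2)$ on $[\ln2,2\ln2]$. In particular, $E_qR\to1$ and $E_qR\ln R\to\gamma$.*

*Proof.* By F2, the measure $(1+s)P(z/\sigma\in\cdot)$ agrees on intervals, up to $O(1/\sigma)$, with the measure of density $(2\pi)^{-1/2}e^{-(1-\theta_k)^2y^2/2}$. Multiplying by $e^{-\theta_k|y|}$ gives convergence on bounded intervals. The total masses converge by (3), which proves the first claim.

For the second claim, we show that $\log_2(c_kq)$ modulo one is asymptotically uniform and independent of $z/\sigma$. We have
$$\log_2(c_kq)=\log_2P-\frac{\theta_k|z/\sigma|}{\ln2}+\text{const},$$
and $Z$ is of order $\sigma/\sqrt k$. By Weyl's criterion it suffices to prove
$$E_P\big[f_k(z/\sigma)\,e^{2\pi \mathrm i j\log_2P}\big]=o(\sigma/\sqrt k)$$
for integers $j\ne0$ and uniformly Lipschitz functions $f_k$ supported in a fixed bounded interval.

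Fix $L$, and replace $z$ by the contribution $z'$ of the last $k-L$ letters. By F2, $|z'|=O(\sigma)$ has probability $O(\sigma/\sqrt k)$, so the error is $O(L/\sqrt k)$. The first $L$ letters now factor out as $\chi^L$, where
$$\chi=\sum_lp_l\,e^{2\pi\mathrm i j\log_2p_l}.$$
Incommensurability gives $|\chi|<1$. The expectation is therefore $O(\sigma/\sqrt k)(|\chi|^L+L/\sigma)$. Let $k\to\infty$ and then $L\to\infty$. The two moments follow by integration. ∎

### B. Dyadic Pmfs and Their Trees

Fix $K\ge1$ and $0<\delta<1$. Let $A=\{|z|\le K\sigma\}$, and let $\nu_K$ be $\nu$ conditioned on $[-K,K]$. Put $\gamma^*=\gamma$ for incommensurable instances and $\gamma^*=\ln4$ otherwise.

**Lemma 3.** *For every bounded sequence $\mu_k$ and all large $k$, there are dyadic pmfs $d$ supported on $A$ such that*

1. *$\max d=O(k^{m+1/2})\max_AP$;*
2. *the law of $z/\sigma$ under $d$ converges to $\nu_K$;*
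3. *$E_dz=\mu_k+o(1)$;*
4. *$\limsup D(d\|q)\le\gamma^*+\ln(1+\delta)-\ln\nu([-K,K])$.*

*Proof.* Let $q_K=q(\cdot\mid A)$. On $A$, define
$$d_0=\omega=\lfloor2(1+\delta)\ln2\cdot q_K\rfloor_2$$
in the incommensurable case, and
$$d_0=\lfloor4q_K\rfloor_2,\qquad\omega=(1+\delta)q_K$$
otherwise. In both cases $\omega\le d_0$, and both functions are constant on type classes. Also $\max d_0=O(\sqrt k)\max_AP$, which is exponentially small. By Lemma 2, the image of $\omega$ under $z/\sigma$ converges to $(1+\delta)\nu_K$.

Multiply $\omega$ by $\alpha_+$ on $\{z>0\}$ and by $\alpha_-$ on $\{z\le0\}$, so that the result $\omega'$ has mass one and mean $\mu_k$. These are two linear equations. Since $\nu_K$ is symmetric and $\mu_k/\sigma\to0$, their solution satisfies $\alpha_\pm\to1/(1+\delta)$. Hence $0\le\omega'\le d_0$ for large $k$.

In each type class, keep as many words as possible, with weight $d_0$ each, without exceeding the $\omega'$-mass of the class. The missing mass $\rho$ is at most $(k+1)^m\max d_0$. It has $O(k)$ binary digits, because $\min_A d_0\ge e^{-O(k)}$.

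The discarded words have $d_0$-mass at least $\delta-o(1)$, so there are exponentially many of them. Reuse one for each nonzero binary digit of $\rho$, with that digit's value as its probability. This gives a dyadic pmf $d$ with property 1.

Since $\rho$ is exponentially small and $z=O(k)$, properties 2 and 3 carry over from $\omega'$. Likewise,
$$D(d\|q_K)=\sum_A\omega'\ln\frac{d_0}{q_K}+o(1).$$
The sum is always at most $\ln4$. In the incommensurable case $d_0=(1+\delta)Rq_K$, so by Lemma 2 the sum tends to $\gamma+\ln(1+\delta)$. Finally, $D(d\|q)=D(d\|q_K)-\ln q(A)$. ∎

**Lemma 4.** *If $d$ is dyadic and $\max d\le2^{-r}$, its support splits into $2^r$ bundles of mass $2^{-r}$. All but at most $(k+1)^m$ bundles have constant cost.*

*Proof.* When powers of two of size at most $2^{-r}$ are added in decreasing order, the partial sums skip no multiple of $2^{-r}$. Form bundles this way within each type class. Less than $2^{-r}$ remains per class. Pool the remainders and repeat. ∎

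By Kraft's equality, each bundle forms a full subtree. Any placement of the bundles at depth $r$ therefore gives a matcher with pmf $d$. The *value* of a bundle is its largest $z$. When $r$ grows linearly in $k$, the mean value is $E_dz+o(1)$.

We also need an identity. For a function $y$ on $\{0,1\}^r$, let $M(u)$ be its mean below the node $u$ under fair bits, and put $g(u)=(M(u1)-M(u0))/2$. Suppose a source reaches $u$ with probability $Q(u)$ and then emits a one with probability $(1+\beta(u))/2$. Telescoping gives
$$E_Qy-M(\mathrm{root})=\sum_{|u|<r}Q(u)\beta(u)g(u).\tag5$$

If $y$ is monotone in lexicographic order with range of length $R_y$, then $\sum_{|u|=j}|g(u)|\le R_y/2$ for each $j$. An $\varepsilon$-source has $Q(u)\le a^{|u|}$, so for $\varepsilon<1$,
$$E_Qy-M(\mathrm{root})\le\frac{\varepsilon R_y}{1-\varepsilon}.\tag6$$

### C. Proof of Proposition 1

*1) Lower bounds.* By (3) and (4), $\Delta_k(\varepsilon)\ge\ln(1+s)-O(1)$. This is the lower bound in (a).

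For (b), it remains to show $D(d\|q)\ge\gamma-o(1)$ for all dyadic $d$. The function
$$f(y)=y\ln y-(1+\gamma)y$$
is convex, with $f(0)=0$ and $f(\ln2)=f(2\ln2)<0$. For a fixed word, $d/q$ is zero or belongs to a geometric progression of ratio two. Thus $f(d/q)$ is least at the member in $(\ln2,2\ln2]$. That member is the ratio $R$ of Lemma 2 with $c_k=2\ln2$. Hence
$$D(d\|q)=E_qf(d/q)+1+\gamma\ge E_qf(R)+1+\gamma\to\gamma.$$

*2) Upper bound for $\varepsilon\to0$.* Let $m_K=\int|y|\,d\nu_K$, and apply Lemma 3 with
$$\mu_k=-\varepsilon\sigma m_K-\delta.$$
Since $\max d$ is exponentially small, Lemma 4 applies with $r$ proportional to $k$.

Sort the bundle values as $y_1\le\dots\le y_{2^r}$. For $i\le2^{r-1}$, make bundles $i$ and $i'=2^r+1-i$ siblings. At their parent, any $\varepsilon$-source has conditional expected $z$ at most
$$W_i=\frac{y_i+y_{i'}}2+\varepsilon\,\frac{y_{i'}-y_i}2.$$

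The numbers $y_i/\sigma$ lie in $[-K,K]$, and their empirical law converges to $\nu_K$. This law has a positive density on that interval, so the quantile functions converge uniformly. By symmetry, $\max_i|y_i+y_{i'}|=o(\sigma)$. The $W_i$ therefore have range $o(\sigma)$ and mean
$$\mu_k+\varepsilon\sigma m_K+o(1)=-\delta+o(1).$$

Attach the pairs in order of $W_i$. By (6), every $\varepsilon$-source gives
$$Ez\le-\delta+o(1)+o(\varepsilon\sigma),$$
which is negative for large $k$. The matcher is robust.

Since $\varepsilon E_d|z|=\varepsilon\sigma m_K+o(1)$, equations (1)–(3) give
$$\Delta(d)=D(d\|q)+\Psi(s)+\lambda\delta+o(1).$$
Use property 4, then let $\delta\to0$ and $K\to\infty$. We obtain
$$\Delta_k(\varepsilon)\le\gamma^*+\Psi(s)+o(1),\tag7$$
which completes (b).

*3) Uniform upper bound.* By F2, there is a constant $B$ with $P(-B\le z\le0)\ge k^{-1/2}$ for large $k$. Apply Ghc to $P$ conditioned on this event. The resulting matcher is robust for all sources. By F1 and (1), its excess is at most $\frac12\ln k+\ln2+\lambda B$.

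If $\Delta_k(\varepsilon_k)-\ln(1+\varepsilon_k\sqrt k)$ tended to infinity along some sequence, this bound would force $\varepsilon_k\to0$. That contradicts (7), so (a) holds. ∎

### D. Proof of Proposition 2

Let $A'=\{|z|\le\sqrt{kV}/14\}$. Choose a neighbourhood of $\lambda$ in which the cost has variance at least $0.9V$ under $p_{\lambda'}$. In this neighbourhood, F2 gives
$$p_{\lambda'}^k(A')\le\frac1{7\sqrt{1.8\pi}}+O(k^{-1/2})<\frac1{16}$$
for large $k$.

Outside it, the mean of $z$ has absolute value $\Omega(k)$, because the mean cost decreases strictly in $\lambda'$. Chebyshev's inequality then gives the same bound, uniformly in $\lambda'$.

By F1 and data processing,
$$\ln2\ge D(d\|p_{\lambda'}^k)\ge d(A')\ln16-\ln2.$$
Thus $d(A')\le1/2$ and $E_d|z|\ge\sqrt{kV}/28$. Now (4) gives $\Delta(d)\ge s/28$. ∎

### E. Proof of Proposition 3

Constants may now depend on $\varepsilon$. Write $N=N_k$. The quantity $\Delta_k(\varepsilon,N)$ is nondecreasing in $N$ and lies between $\Delta_k(0)\ge0$ and $\Delta_k(\varepsilon)$. By Proposition 1, it therefore suffices to prove the upper bounds for $0<c<\infty$ and the lower bound for $0<c<1$.

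Since $t$ is uniform,
$$P(x)=2^{-n}e^{-\lambda z(x)}.\tag8$$
Let $I_r$ be the self-information of $r$ independent bits with pmf $(a,1-a)$. For $r=n+O(\sqrt k)$, F3 gives
$$\Pr\big(I_r\le\ln N+O(\sqrt k)\big)=k^{-c^2/2+o(1)}.\tag9$$

*1) Existence of robust matchers.* We use Lemma 3 with $\mu_k=-\delta$ and an auxiliary bias $\varepsilon'$ in place of $\varepsilon$.

- If $c>1$, take $\varepsilon'=0$ and $b=1/2$.
- If $c\le1$, take $\varepsilon'=k^{-b}$ with $0<b<c^2/2$.

In both cases $\sigma=O(k^b)$ and $b<c^2/2$. By (1)–(3), the excess is at most $(\frac12-b)\ln k+O(1)$. For $c>1$ it equals $D(d\|q)+\lambda\delta+o(1)$. Letting $b\uparrow c^2/2$ in the second case, or $\delta\to0$ and $K\to\infty$ in the first, gives the claimed bounds. It remains to arrange the tree.

By property 1 and (8), Lemma 4 applies with $r=n-O(\sqrt k)$. Place the bundles at depth $r$ in uniformly random order. Let $y(u)$ be the value at $u$. Then $|y|\le K\sigma$ and $\bar y=-\delta+o(1)$.

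Enlarge the class of sources by allowing their parameters to depend on time. The expectation of $y$ is affine separately in the initial pmf, in each emission probability, and in each transition pmf. Its maximum is therefore attained by a source with deterministic initial state and transitions, and with emission probabilities $a$ or $1-a$. The number of such sources is at most
$$N(2N^2)^{rN}=\exp(O(k^2N)).$$

Fix one of them, with pmf $Q$ on $\{0,1\}^r$. Under $Q$, the variable $-\ln Q(u)$ has the law of $I_r$. Call $u$ heavy if $Q(u)>1/(k^4N)$. By (9), the heavy nodes have total mass $o(1/\sigma)$. They contribute $o(1)$ to $\sum_uQ(u)(y(u)-\bar y)$ for every placement.

On the other nodes, $\sum Q(u)^2\le1/(k^4N)$. By F4, their contribution exceeds $\delta/2$ with probability at most
$$\exp\Big(-\frac{\delta^2k^4N}{8K^2\sigma^2}\Big)=\exp(-\Omega(k^3N)).$$
A union bound yields a placement for which every source has $Ez\le-\delta/2+o(1)$. This matcher is robust for large $k$.

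*2) Lower bound.* Take a robust matcher. We may assume $\Delta(d)\le\ln k$. By (1),
$$\mu:=-E_dz\in[0,\lambda^{-1}\ln k].$$
Put $r=\lceil n+3\log_2k\rceil$. For $|u|\le r$, let $M(u)$ be the expected $z$ when $u$ is followed by fair bits. Define $g$ as in (5), and let $M_r$ denote $M$ at a uniformly random node of depth $r$. We claim that, uniformly in $B>0$,
$$\Pr(|M_r+\mu|>B)\le\frac{\mu\,k^{c^2/2+o(1)}}B.\tag{10}$$

We first choose biases that raise the cost at every node. Call a node $u$ of depth less than $r$ *critical* if
$$|M(u)+\mu|+|g(u)|>B\quad\text{or}\quad\sum_{v\preceq u}g(v)^2>B^2,$$
where the sum runs over $u$ and its ancestors. Call $u$ *active* if no proper ancestor is critical. Let $\tilde g$ be $g$ clipped to $[-B,B]$ on active nodes, and zero elsewhere.

With $\kappa=\varepsilon/4$, define on active nodes
$$\Lambda(u)=1+\frac{\kappa(M(u)+\mu)}B,\qquad\beta(u)=\frac{\kappa\tilde g(u)}{B\Lambda(u)},$$
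and put $\beta=0$ elsewhere. Active nodes satisfy $|M(u)+\mu|\le B$, so $|\beta|\le\varepsilon/3$. Along every path $\sum\tilde g^2\le2B^2$, and hence $\sum|\beta|\le\sqrt r$. By induction, the source with biases $\beta$ reaches an active node $u$ with probability $2^{-|u|}\Lambda(u)$.

We next imitate these biases with few states. Give each node an independent random sign $\xi(u)$ of mean $\beta(u)/\varepsilon$. Let $Q_\xi$ be the source with bias $\varepsilon\xi(u)$ at $u$. Call a node of depth less than $r$ *stored* if $Q_\xi(u)\ge(r+1)/N$.

Ancestors of stored nodes are stored, and at most $rN/(r+1)\le N-1$ nodes are stored. Follow $Q_\xi$ on stored nodes, and move to an absorbing fair state on leaving them. This is an $N$-state $\varepsilon$-source. Robustness and (5) give
$$\sum_{u\text{ stored}}Q_\xi(u)\,\varepsilon\xi(u)\,g(u)\le\mu.$$

Average over $\xi$. The sign $\xi(u)$ is independent of $Q_\xi(u)$, and $EQ_\xi(u)=2^{-|u|}\Lambda(u)$ on active nodes. Therefore
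$$\frac\kappa B\sum_{u\text{ active}}2^{-|u|}\pi(u)\,\tilde g(u)g(u)\le\mu,\tag{11}$$
where $\pi(u)$ is the probability that $u$ is stored, after the law of $\xi$ is reweighted by $Q_\xi(u)$.

Under this reweighting, the signs on the path to $u$ remain independent. The path takes the less likely bit at $v$ with probability
$$(1-a)\,\frac{1\mp\beta(v)/\varepsilon}{1\pm\beta(v)}\le1-a+O(|\beta(v)|).$$
Thus $-\ln Q_\xi(u)$ is stochastically at most $I_r+J$, where $J\ge0$ is independent of $I_r$ and has mean $O(\sqrt r)$. Markov's inequality and (9) give, uniformly in $u$,
$$\pi(u)\ge\eta,\qquad\eta=k^{-c^2/2+o(1)}.$$

Let $T$ be the expectation of $\sum\tilde g^2$ along a fair path. Since $\tilde gg\ge\tilde g^2$, inequality (11) gives $T\le B\mu/(\kappa\eta)$.

If $|M_r+\mu|>B$, the path contains a critical node. Let $u$ be the first one. Then either $\sum\tilde g^2\ge B^2/4$ along the path, or $|M(u)+\mu|>B/2$. The martingale $M+\mu$, stopped at the first critical node, has second moment at most $T$. By the inequalities of Markov and Chebyshev, each alternative has probability at most $4T/B^2$. This proves (10).

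Finally, $M_r=O(k)$, so integrating (10) gives $E|M_r|\le k^{c^2/2+o(1)}$. By (8), at most $2^n$ words have $z\le0$. Those with codewords longer than $r$ have total $d$-mass at most $k^{-3}$. On codewords of length at most $r$, we have $M_r=z$. Since $E_dz\le0$,
$$E_d|z|\le2E_d\max(-z,0)\le2E|M_r|+O(k^{-2})\le k^{c^2/2+o(1)}.$$

Apply (2) and (3) with the auxiliary bias $k^{-b}$, where $c^2/2<b<1/2$. This gives
$$\Delta(d)\ge D(d\|P)\ge\Big(\frac12-b\Big)\ln k-O(1).$$
Letting $b\downarrow c^2/2$ finishes the proof. ∎
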